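\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gre}{GrE}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\gr}{\mathbf{Gr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\unitary}{\mathrm{U}}

\title{Total variation approximation of the Grassmannian ensemble by induced ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compare two laws on density matrices in total variation. The first is the Grassmannian ensemble, obtained by taking the partial trace of the normalized projection onto a uniformly random $n$-dimensional subspace of $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, where $d_A,d_B\ge2$. The second is the induced, or fixed-trace Wishart, ensemble. For $n\ge2$, the distance to the induced ensemble with environment dimension $nd_B$ tends to zero if and only if $n/d_B\to0$, whatever the size of $d_A$. For every $1\le n<d_Ad_B$, an explicit affine image of the Grassmannian ensemble lies within $C((d_A+d_B)/d_B^2)^{1/4}$ of an induced ensemble. The resulting condition $d_A=o(d_B^2)$ cannot be weakened for subspaces of half the total dimension. As an application, the largest eigenvalue has Tracy--Widom fluctuations as $d_A\to\infty$ if $n=o(d_B)$, or if $d_A=o(d_B^2)$ and $n\le d_Ad_B/2$.
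\end{abstract}

\section{Introduction}

The basic model of generic entanglement in quantum information theory is the reduced state of a uniformly random unit vector in $\mathbb C^{d_A}\otimes\mathbb C^N$. Its law, the \textit{induced ensemble} $\Ind(d_A,N)$, is that of a complex Wishart matrix divided by its trace \cite{ZS}. For this reason its spectrum is understood down to the scale of individual eigenvalues \cite{Ne,LZ}.

Less is known when the vector is replaced by a subspace. Let $\mathcal H_A$ and $\mathcal H_B$ have dimensions $d_A,d_B\ge2$, put $m=d_Ad_B$, and let $P$ be the projection onto a uniformly random $n$-dimensional subspace of $\mathcal H_A\otimes\mathcal H_B$. The law of
\[
\rho=\frac1n\Tr_BP
\]
is the \textit{Grassmannian ensemble} $\Gre(n,d_A;d_B)$. Gadhave, Ghorbanpour, Hickey, Khalkhali, Klingler, Pagliaroli and Parks \cite{G} proved that, for fixed $n$ and $d_A/d_B\to c$, the empirical spectral measure of $d_A\rho$ converges to the Marchenko--Pastur law with parameter $c/n$. They work with moments, since no Wishart representation is apparent.

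The same matrix is the output of a random quantum channel on the maximally mixed input. Its limiting density was studied in that language in \cite{CN,KNPPZ}. The closest work to ours is that of Pawela, Pucha{\l}a and \.Zyczkowski \cite{PPZ}, who couple $\rho$ to a Wishart matrix and estimate the difference. They find the limiting density when $d_A\to\infty$, $n/m\to0$ and $d_A/(nd_B)$ converges. For the flat measure on channels, which is the case $d_B=nd_A$, they prove Tracy--Widom fluctuations and compare the eigenvalue spacings numerically with those of the GUE. Exact descriptions of random quantum marginals in finite dimension are given in \cite{CDKW,CM,MM}.

Here we approximate the whole law of $\rho$, and hence the joint law of all its eigenvalues. Theorem \ref{thm:small} states that for $2\le n\le m$,
\[
\frac{n^2}{n^2+64d_B^2}\le\tv\big(\Gre(n,d_A;d_B),\Ind(d_A,nd_B)\big)\le C\,\frac{n+\log d_B}{d_B},
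\]
where $C$ is an absolute constant. The upper bound tends to zero in the setting of \cite{G}, and also for the flat measure on channels as $d_A\to\infty$. The lower bound shows that this approximation fails once $n$ is of order $d_B$.

The failure can be repaired by mixing $\rho$ with the maximally mixed state. Theorem \ref{thm:all} gives, for every $n\le m/2$, an explicit $\theta\in(0,1]$ and an explicit integer $N$ with
\[
\tv\Big(\theta\rho+(1-\theta)\frac{I}{d_A},\ \Ind(d_A,N)\Big)\le C\Big(\frac{d_A+d_B}{d_B^2}\Big)^{1/4}.
\]
Larger proper subspaces are handled by taking orthogonal complements. In particular, in the regime $d_A/d_B\to c$ of \cite{G}, the ensemble is identified up to a vanishing error for all $n$ at once. Theorem \ref{thm:sharp} shows that the condition $d_A=o(d_B^2)$ is needed when $n=\lfloor m/2\rfloor$, however $\theta$ and $N$ are chosen.

The proofs compare the Laplacian of the Grassmannian with that of a projective space. This use of the Laplacian follows Stein's method in the form given by Meckes \cite{Me}. The error is measured in Hilbert--Schmidt norm, as in the Stein discrepancy of Ledoux, Nourdin and Peccati \cite{LNP}, and is absorbed by an $L^2$ argument of the kind used by Cordes \cite{Co} and by Stroock and Varadhan \cite{SV}. To bound it we use net arguments familiar from generic entanglement \cite{HLW} and low-rank recovery \cite{RFP}. The main difficulty is that the error must be estimated in the eigenbasis of $\rho$, which depends on $P$. We deal with this by showing that each relevant eigenvector is concentrated on about $n+\log d_B$ eigenvectors of the coupled Wishart matrix.

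Section 2 reduces the approximation problem to an estimate on the blocks of $P$. Section 3 proves that estimate and the three theorems, and derives the local statistics. A counting bound for Gaussian singular values is proved in the Appendix.

\section{Grassmannian and induced ensembles}

From now on we abbreviate $a=d_A\ge2$, $b=d_B\ge2$, $m=ab$ and $t=n/m$. We identify the Grassmannian $\gr$ with the set of rank $n$ projections on $\mathcal H=\mathcal H_A\otimes\mathcal H_B$, with its invariant probability measure. Thus $\Ind(a,N)=\Gre(1,a;N)$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. The distance $\tv$ takes values in $[0,1]$, and a random variable in its argument stands for its law. The letter $C$ denotes absolute constants, which may change from line to line. An event holds \textit{with high probability} if its probability is at least $1-Cb^{-12}$.

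\begin{definition}\label{def:omega}
For $s\in[0,\frac12)$ and $P\in\gr$, put $H=P-sI$ and $v=\Tr H^2=n(1-2s)+ms^2$. The \textit{depolarized state} is
\[
\omega=\frac1v\Tr_BH^2=\theta\rho+(1-\theta)\frac Ia,\qquad\theta=\theta(s)=\frac{n(1-2s)}{v},
\]
and its \textit{effective environment dimension} is
\[
N=N(s)=\frac{bv}{(1-2s)^2}=\frac{nb}{1-2s}+\frac{mbs^2}{(1-2s)^2}.
\]
\end{definition}

For $s=0$ we get $\omega=\rho$ and $N=nb$. The function $N(s)$ increases to infinity on $[0,\frac12)$, with $N'(s)\ge2nb$.

Throughout this section we assume that $N$ is an integer, and that either $s=0$ or $N\ge a$. Then $\omega(P)$ has rank at most $N$ for every $P$. Hence it is the reduced state of some point $\psi$ of the projective space $\mathcal P$ of $\mathcal H_A\otimes\mathbb C^N$. We call such a point a purification.

\subsection{The Laplacian on the Grassmannian}

Let $(S_\ell)$ be an orthonormal basis of the Hermitian operators on $\mathcal H$, and set
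\[
D_\ell F(P)=\frac{d}{dx}\Big|_{x=0}F(e^{ixS_\ell}Pe^{-ixS_\ell}),\qquad
L=\frac1{2m}\sum_\ell D_\ell^2,\qquad
\Gamma(F,F')=\frac1{2m}\sum_\ell D_\ell F\,D_\ell F'.
\]
The operator $L$ is a multiple of the Laplace--Beltrami operator, and $\ex\Gamma(F,F')=-\ex[FLF']$. We write $\Gamma(F)=\Gamma(F,F)$.

On an irreducible subrepresentation of $L^2(\gr)$ with highest weight $(k_1,\dots,k_m)$, the Casimir operator $-L$ acts by the scalar $\frac1{2m}\big(\sum_ik_i^2+\sum_{i<j}(k_i-k_j)\big)$. Since $\sum_ik_i=0$, this scalar is at least $1$ unless the weight is zero. Therefore
\begin{equation}\label{eq:poincare}
\Var F\le\ex\,\Gamma(F).
\end{equation}
Also, $\|[S,P]\|_2\le\|S\|_2$, so a function that is $1$-Lipschitz for $\|\cdot\|_2$ has $\Gamma(F)\le1/(2m)$ almost everywhere.

Let $L_0$ be the corresponding operator on $\mathcal P$, and let $\nu$ be the invariant probability measure there. We use the Fubini--Study metric that is Euclidean at the origin of each affine chart $z\mapsto[\psi+z]$, $z\perp\psi$. Then $4aNL_0$ is the Laplace--Beltrami operator. Put $\mathsf Hg=\|\Hess g\|_2/(4aN)$. The Ricci curvature is nonnegative, so the integrated Bochner formula gives
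\begin{equation}\label{eq:bochner}
\|\mathsf Hg\|_{L^2(\nu)}\le\|L_0g\|_{L^2(\nu)}.
\end{equation}

The following quantity controls the difference between $L$ and $L_0$.

\begin{definition}
Let $(u_i)$ be an orthonormal eigenbasis of $\omega(P)$, with eigenvalues $w_i$. When $w_i,w_j>0$, define the $b\times b$ matrix
\[
Z_{ij}=\frac{(u_i^*\otimes I)H(u_j\otimes I)}{\sqrt{vw_iw_j}}.
\]
The \textit{discrepancy} $\mathcal D(P)$ is the supremum, over such bases, of
\[
\Big(\sum_{i,j}w_iw_j\big(\|Z_{ij}\|_2^2-1\big)^2+\sum_{i\ne j}w_iw_j\big(\Tr Z_{ii}Z_{jj}\big)^2\Big)^{1/2}.
\]
Terms with $w_iw_j=0$ are omitted.
\end{definition}

If $w_i=0$, then $(u_i^*\otimes I)H=0$. The definition of $\omega$ therefore gives
\begin{equation}\label{eq:sumrule}
\sum_jw_j\|Z_{ij}\|_2^2=1\qquad\text{whenever }w_i>0.
\end{equation}

\begin{lemma}\label{lem:generator}
Let $h$ be a real polynomial on Hermitian $a\times a$ matrices that is invariant under unitary conjugation. Let $g$ be the function on $\mathcal P$ obtained by applying $h$ to the reduced state. If $\psi$ is a purification of $\omega(P)$, then
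\[
|L(h\circ\omega)(P)-L_0g(\psi)|\le2\,\mathcal D(P)\,\mathsf Hg(\psi).
\]
\end{lemma}

\begin{proof}
Fix an eigenbasis of $\omega=\omega(P)$, with matrix units $E_{ij}$, and extend $h$ to complex matrices. By invariance under diagonal unitaries, the second derivative of $h$ at $\omega$ has the form
\[
h''[Y,Y']=\sum_{i,j}p_{ij}Y_{ii}Y'_{jj}+\sum_{i\ne j}q_{ij}Y_{ij}Y'_{ji}.
\]
From $\sum S_\ell^2=mI$ and $\sum S_\ell PS_\ell=nI$ we get $LP=tI-P$, and so $L\omega=I/a-\omega$. For operators $X,Y$ on $\mathcal H$,
\[
\frac12\sum_\ell D_\ell\Tr(PX)\,D_\ell\Tr(PY)=-\frac12\Tr[H,X][H,Y]=\frac12\Tr H^2(XY+YX)-\Tr HXHY.
\]
We apply this to operators of the form $E_{ij}\otimes I$. Since $D_\ell\omega=\frac{1-2s}v\Tr_BD_\ell P$ and $\frac{(1-2s)^2}{mv}=\frac1{aN}$, the chain rule gives
\begin{align*}
L(h\circ\omega)=h'[I/a-\omega]&+\frac1{aN}\sum_{i,j}p_{ij}\big(w_i\delta_{ij}-w_iw_j\|Z_{ij}\|_2^2\big)\\
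&+\frac1{aN}\sum_{i\ne j}q_{ij}\Big(\frac{w_i+w_j}2-w_iw_j\Tr Z_{ii}Z_{jj}\Big).
\end{align*}
The same formula, with $(n,b,s)$ replaced by $(1,N,0)$, computes $L_0g(\psi)$. In that case the $Z_{ij}$ are matrix units in a Schmidt basis. Subtracting,
\begin{equation}\label{eq:difference}
aN\big(L_0g-L(h\circ\omega)\big)=\sum_{i,j}w_iw_jp_{ij}\big(\|Z_{ij}\|_2^2-1\big)+\sum_{i\ne j}w_iw_jq_{ij}\Tr Z_{ii}Z_{jj}.
\end{equation}

Using the Schmidt basis, view $\psi$ as the $a\times N$ matrix $\sum_{w_i>0}\sqrt{w_i}E_{ii}$. In the affine chart at $\psi$,
\[
g(z)=h\Big(\frac{(\psi+z)(\psi+z)^*}{1+\|z\|_2^2}\Big).
\]
So the second holomorphic derivative of $g$ at $z=0$ is the restriction to $\psi^\perp$ of the bilinear form $B(z,z')=h''[z\psi^*,z'\psi^*]$. The metric in this chart is Euclidean up to $O(\|z\|_2^2)$, and each vector $\partial/\partial z_k$ has length $2^{-1/2}$. Hence this restriction has Hilbert--Schmidt norm at most $\frac12\|\Hess g(\psi)\|_2$.

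We have $B(E_{ii},E_{jj})=\sqrt{w_iw_j}\,p_{ij}$ and, for $i\neq j$, $B(E_{ij},E_{ji})=\sqrt{w_iw_j}\,q_{ij}$. Thus the right side of \eqref{eq:difference} is the value of $B$ on the tensor
\[
\sum_{i,j}\sqrt{w_iw_j}\big(\|Z_{ij}\|_2^2-1\big)E_{ii}\otimes E_{jj}+\sum_{i\ne j}\sqrt{w_iw_j}\,\Tr(Z_{ii}Z_{jj})\,E_{ij}\otimes E_{ji}.
\]
This tensor has norm at most $\mathcal D(P)$, and it lies in $\psi^\perp\otimes\psi^\perp$ by \eqref{eq:sumrule}. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{A criterion for closeness in total variation}

We first show that a measure which is almost stationary for $L_0$ is close to $\nu$. The hypothesis is one-sided, which will allow us to discard a small set of projections.

\begin{lemma}\label{lem:stability}
Let $\lambda,\delta\in[0,\frac1{10}]$, and let $\mu$ be a probability measure on $\mathcal P$ such that
\begin{equation}\label{eq:onesided}
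-\int L_0g\,d\mu\le\lambda\int g\,d\mu+2\delta\int\mathsf Hg\,d\mu
\end{equation}
for all smooth $g\ge0$. Then $\tv(\mu,\nu)\le4\delta+\sqrt\lambda$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:onesided} is preserved by isometries and by mixtures. It is therefore preserved when $\mu$ is convolved with a smooth approximate identity on $\unitary(aN)$. As $\tv$ is lower semicontinuous under weak convergence, we may assume that $\mu$ has a smooth density $f$ with respect to $\nu$.

Put $x=\|f-1\|_{L^2(\nu)}$ and $g=(1-L_0)^{-1}f$, which is smooth and nonnegative. The nonzero eigenvalues of $-L_0$ are at least $1$, so
\[
-\langle f,L_0g\rangle\ge\frac{x^2}2,\qquad\langle f,g\rangle\le1+\frac{x^2}2,\qquad\|L_0g\|_{L^2(\nu)}\le x.
\]
By \eqref{eq:bochner} and \eqref{eq:onesided}, we have $x^2/2\le\lambda(1+x^2/2)+2\delta x(1+x)$. Hence $x^2/4\le\lambda+2\delta x$, which gives $x\le8\delta+2\sqrt\lambda$. Finally, $\tv(\mu,\nu)\le x/2$.
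\end{proof}

For the rest of the paper, set $\kappa=b^{-5}m^{-1/2}$. We say that $P\in\gr$ is \textit{near} $P_0$ if $\|P-P_0\|_2<\kappa$.

\begin{prop}\label{prop:criterion}
Let $P_0$ be uniformly distributed on $\gr$. Suppose that, with high probability, $\mathcal D(P)\le\delta$ for all $P$ near $P_0$. Then
\[
\tv\big(\omega(P_0),\Ind(a,N)\big)\le C(\delta+1/b).
\]
\end{prop}

\begin{proof}
We may assume that $\delta\le1/10$ and that $b$ is large. Let $\mathcal G$ be the closed set of those $P_0$ that have the stated property, and let $\Omega$ be its open $\kappa$-neighbourhood. Then $\mathcal D\le\delta$ on $\Omega$.

Let $\lambda$ be the minimum of $\ex\Gamma(\chi)/\ex\chi^2$ over nonzero $\chi$ in the Sobolev space $H_0^1(\Omega)$. The test function $(1-2\operatorname{dist}(\cdot,\mathcal G)/\kappa)_+$ equals $1$ on $\mathcal G$, so
\[
\lambda\le\frac2{m\kappa^2}\cdot\frac{\mathbb P(\mathcal G^c)}{\mathbb P(\mathcal G)}\le\frac C{b^2}.
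\]
Choose a minimizer $\chi\ge0$, extend it by zero, and normalize it so that $\ex\chi=1$. By \eqref{eq:poincare}, $\Var\chi\le\lambda(1+\Var\chi)$. So the measure with density $\chi$ is within $\sqrt\lambda$ of the uniform measure in total variation.

For every smooth $F\ge0$ on $\gr$ we have
\begin{equation}\label{eq:subsolution}
-\ex[\chi LF]\le\lambda\,\ex[\chi F].
\end{equation}
Indeed, testing the eigenvalue equation against $F\min(1,\chi/\epsilon)\in H_0^1(\Omega)$ and dropping a nonnegative term gives $\ex[\min(1,\chi/\epsilon)\Gamma(\chi,F)]\le\lambda\ex[\chi F]$. Now let $\epsilon\to0$, recalling that the gradient of $\chi$ vanishes almost everywhere on $\{\chi=0\}$.

Define a measure $\mu$ on $\mathcal P$ as follows: sample $P$ with density $\chi$, purify $\omega(P)$, and apply an independent Haar element of $\unitary(a)\times\unitary(N)$. We claim that $\mu$ satisfies \eqref{eq:onesided}.

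By approximation in $C^2$, it suffices to consider nonnegative $g$ that are polynomials in the entries of the projection onto $\psi$. Averaging $g$ over $\unitary(a)\times\unitary(N)$ leaves the first two integrals in \eqref{eq:onesided} unchanged, and by convexity it does not increase the third. By the first fundamental theorem of invariant theory, the averaged $g$ has the form considered in Lemma \ref{lem:generator}. Moreover $h\circ\omega\ge0$ on all of $\gr$, since every $\omega(P)$ has a purification. The claim now follows from Lemma \ref{lem:generator} and \eqref{eq:subsolution}.

Lemma \ref{lem:stability} gives $\tv(\mu,\nu)\le4\delta+\sqrt\lambda$. If $\chi$ is replaced by $1$ in the construction of $\mu$, the reduced state has exactly the law of $\omega(P_0)$, because that law is $\unitary(a)$-invariant. The distance in the statement is therefore at most $4\delta+2\sqrt\lambda$.
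\end{proof}

\section{The joint distribution of eigenvalues}

We now bound the discrepancy. We use standard estimates for the extreme singular values of Gaussian matrices and concentration on the sphere \cite{Ve}. We also use the usual \textit{net bound}: for a real-multilinear form with at most four arguments from spaces of dimension at most $d$, the norm is at most twice the maximum over a fixed set of $e^{Cd}$ tuples of unit vectors.

\subsection{Localization of eigenvectors}

We use the Gaussian coupling of \cite{KNPPZ,PPZ}. Let $G$ be an $m\times n$ matrix of independent standard complex Gaussians, and put
\[
\Lambda=\frac1mG^*G,\qquad V_0=\frac1{\sqrt m}G\Lambda^{-1/2},\qquad P_0=V_0V_0^*,\qquad W=\Tr_BGG^*.
\]
Then $P_0$ is uniform on $\gr$, and $W$ is an $a\times a$ Wishart matrix with parameter $nb$. For an $m\times n$ matrix $V$ and $u\in\mathcal H_A$, write $V[u]=(u^*\otimes I)V$, which is a $b\times n$ matrix. Set
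\[
r=\min(a,nb),\qquad R=\max(a,nb),\qquad J=n+\log b,\qquad\eta=J/\sqrt r.
\]
Note that $rR=mn$ and $r\le e^J$.

Let $\gamma_1^2>\dots>\gamma_r^2$ be the nonzero eigenvalues of $W$, with $\gamma_j>0$. Choose corresponding unit eigenvectors $e_j$ as functions of $W$, and put $F_j=G[e_j]/\gamma_j$. Then $G=\sum_j\gamma_je_j\otimes F_j$. By unitary invariance, conditionally on $W$ the $F_j$ form a uniformly random orthonormal family of $b\times n$ matrices. A \textit{window} is a set of consecutive indices in $\{1,\dots,r\}$. There are at most $e^{2J}$ windows.

\begin{lemma}\label{lem:local}
Suppose that $J/m$ is smaller than a suitable absolute constant. Then the following hold with high probability.
\begin{enumerate}
\item[(a)] $\gamma_1\le C\sqrt R$ and $\|\Lambda-I\|\le C\sqrt{J/m}\le\frac12$.
\item[(b)] Every interval of length $\eta$ contains at most $CJ$ of the $\gamma_j$.
\item[(c)] Let $P$ be near $P_0$, and let $u$ be a unit eigenvector of $\rho(P)$ with eigenvalue $w\ge1/(b^2r)$. Put $y=\sqrt{mnw}$. Then $G[u]\ne0$, and
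\[
\frac{G[u]}{\|G[u]\|_2}=\sum_jc_jF_j\qquad\text{with}\qquad\sum_j(\gamma_j-y)^2|c_j|^2\le C\eta^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is standard, and part (b) is proved in the Appendix. We deduce (c) from (a).

Let $\xi=(mn\rho(P_0)-y^2)u$. Since $\|\Tr_BX\|_2\le\sqrt b\,\|X\|_2$, we have $\|\xi\|\le m\sqrt b\,\kappa\le b^{-4}\sqrt m$. For every $u'\in\mathcal H_A$,
\begin{equation}\label{eq:eigen}
\Tr\big(G[u]\Lambda^{-1}G[u']^*\big)=y^2u^*u'+\xi^*u'.
\end{equation}
First take $u'=u$. As $y^2\ge R/b^2$ and $\sqrt m\le R$, we get $\|G[u]\|_2\ge\sqrt R/(2b)$.

Next take $u'=e_j$. We have $c_j=\gamma_ju^*e_j/\|G[u]\|_2$. We may also write $\Tr(G[u]\Lambda^{-1}F_j^*)=\|G[u]\|_2(c_j+\zeta_j)$, where $\sum|\zeta_j|^2\le\|\Lambda^{-1}-I\|^2$. Then \eqref{eq:eigen} becomes
\[
(\gamma_j^2-y^2)c_j=-\gamma_j^2\zeta_j+\gamma_j\frac{\xi^*e_j}{\|G[u]\|_2}.
\]
Dividing by $\gamma_j+y$ and taking $\ell^2$ norms gives
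\[
\Big(\sum_j(\gamma_j-y)^2|c_j|^2\Big)^{1/2}\le C\sqrt{\frac{RJ}m}+\frac2{b^3}\sqrt{\frac mR}=C\sqrt{\frac{nJ}r}+\frac2{b^3}\sqrt{\frac rn}.
\]
This is at most $C\eta$, because $r\le nb$.
\end{proof}

\subsection{Small subspaces}

\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that, for all $a,b\ge2$ and $1\le n\le ab$,
\[
\tv\big(\Gre(n,a;b),\Ind(a,nb)\big)\le C\,\frac{n+\log b}b.
\]
If $n\ge2$, the same distance is at least $n^2/(n^2+64b^2)$. Consequently, along any sequence of parameters with $n\ge2$, it tends to zero if and only if $n/b\to0$.
\end{theorem}

\begin{proof}
For the upper bound we take $s=0$. We may assume that $x=J/b$ is smaller than a suitable absolute constant, so that Lemma \ref{lem:local} applies. For $b\times n$ matrices define
\[
\mathcal E(M,M')=nM^*M'-\Tr(M^*M')I_n.
\]
A unit matrix will mean one of Hilbert--Schmidt norm $1$.

\textit{Step 1: windows.} With high probability, the following holds for every union of two windows. If the union has $d$ elements and $M,M'$ are unit matrices in the span of the corresponding $F_j$, then
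\begin{equation}\label{eq:window}
\|\mathcal E(M,M')\|\le C\Big(\sqrt{\frac{d+J}b}+\frac{d+J}b\Big).
\end{equation}
To see this, fix the coefficients of $M$ and a unit vector $\xi\in\mathbb C^n$. Then $M$ is uniform on the unit sphere of $\mathbb C^{nb}$, and $\sqrt n\|M\xi\|$ is a $\sqrt n$-Lipschitz function of $M$ with second moment $1$. So for $p\ge1$, with probability at least $1-2e^{-p}$,
\[
|\xi^*\mathcal E(M,M)\xi|\le C\big(\sqrt{p/b}+p/b\big).
\]
Polarize in $\xi$ and in $M$, and take $p=C(d+J)$. The net bound and a union bound over pairs of windows give \eqref{eq:window}.

\textit{Step 2: eigenvectors.} Work on the events of Step 1 and Lemma \ref{lem:local}. Let $P$ be near $P_0$, and let $(u_i)$ be an eigenbasis of $\rho(P)$ with eigenvalues $w_i$. Call $i$ \textit{regular} if $w_i\ge1/(b^2r)$, and in that case put $M_i'=G[u_i]/\|G[u_i]\|_2$.

Split the expansion in Lemma \ref{lem:local}(c) into levels. Level $0$ consists of the indices $j$ with $|\gamma_j-y|\le\eta$, and level $k\ge1$ of those with $2^{k-1}\eta<|\gamma_j-y|\le2^k\eta$. The part of $M_i'$ at level $k$ has Hilbert--Schmidt norm at most $C2^{-k}$. By Lemma \ref{lem:local}(b), its indices lie in a window of size at most $C2^kJ$.

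Let $M,M'$ be unit matrices at levels $k\ge l$, for the same or for different eigenvectors. We claim that
\[
\|\mathcal E(M,M')\|\le C\sqrt x\,2^{(k+l)/2}.
\]
If $2^kx\le1$, this follows from \eqref{eq:window}. Otherwise \eqref{eq:window} gives $n\|M\|^2\le C2^kx$ and $n\|M'\|^2\le C2^l$, and we use $\|\mathcal E(M,M')\|\le1+n\|M\|\|M'\|$. Summing over all pairs of levels yields
\[
\|\mathcal E(M_i',M_j')\|\le C\sqrt x\qquad\text{for all regular }i,j.
\]
In particular, $\sqrt n\|M_i'\|\le C$.

\textit{Step 3: the discrepancy.} The isometry $V=PV_0(V_0^*PV_0)^{-1/2}$ satisfies $VV^*=P$ and $\|V-V_0\|_2\le C\kappa$. The matrices $M_i=V[u_i]/\sqrt{nw_i}$, for $w_i>0$, are orthonormal, and $Z_{ij}=\sqrt nM_iM_j^*$.

For regular $i$, the matrix $M_i$ differs from a positive multiple of $M_i'\Lambda^{-1/2}$ by a matrix of Hilbert--Schmidt norm at most $C\kappa/\sqrt{nw_i}\le Cb^{-4}n^{-1/2}$. Comparing norms shows that the multiple is $1+O(\sqrt x)$. Hence
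\[
\|M_i-M_i'\|_2+\sqrt n\,\|M_i-M_i'\|\le C\sqrt x.
\]
So $\mathcal E_{ij}=\mathcal E(M_i,M_j)$ has norm at most $C\sqrt x$ for regular $i,j$. Since $\mathcal E_{ii}$ is traceless,
\[
\|Z_{ij}\|_2^2-1=\frac1n\Tr\mathcal E_{ii}\mathcal E_{jj},\qquad\text{and}\qquad\Tr Z_{ii}Z_{jj}=\frac1n\|\mathcal E_{ij}\|_2^2\quad\text{for }i\ne j.
\]
Both quantities are $O(x)$ for regular $i,j$. For arbitrary $i,j$ they are at most $n$ in absolute value, because $\|Z_{ij}\|_2^2\le n$. The indices that are not regular have total weight at most $b^{-2}$, since $\rho(P)$ has rank at most $r$. Thus $\mathcal D(P)^2\le Cx^2+4n^2/b^2\le Cx^2$, and Proposition \ref{prop:criterion} gives the upper bound.

\textit{Step 4: the lower bound.} Let $\mu_k=\ex\Tr(\rho-I/a)^k$. In centred form, the second and third tracial moments of \cite[Section 2.1]{G} read
\[
\mu_2=\frac{(1-t)b(a^2-1)}{n(m^2-1)},\qquad\mu_3=\mu_2\,\frac{(1-2t)b(a^2-4)}{n(m^2-4)}.
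\]
In particular, $\mu_3\le\mu_2^2$ and $\mu_2\le1/(nb)$. For any real $z$,
\[
\Gamma(\Tr\rho^2)=\frac4{mn^2}\|(I-P)(\rho\otimes I)P\|_2^2\le\frac4{mn^2}\|(\rho\otimes I-z)P\|_2^2=\frac4{mn}\Tr\rho(\rho-z)^2.
\]
Taking $z=\ex\Tr\rho^2$ and using \eqref{eq:poincare}, we obtain
\[
\Var\Tr\rho^2\le\frac4{mn}\Big(\mu_3-\mu_2^2+\frac{\mu_2}a\Big)\le\frac4{(mn)^2}.
\]
The same bound holds under $\Ind(a,nb)=\Gre(1,a;nb)$. For $n\ge2$, the means of $\Tr\rho^2$ in the two ensembles differ by
\[
\ell=\frac{(a^2-1)(n^2-1)m}{an(m^2-1)(mn+1)}\ge\frac a{2m^2}=\frac n{2b}\cdot\frac1{mn}.
\]
Centre $\Tr\rho^2$ at the midpoint of the two means, and integrate it against the difference of the two laws. The Cauchy--Schwarz inequality gives $\ell^2\le2\tv\cdot\big(8(mn)^{-2}+\ell^2/2\big)$. It follows that $\tv\ge n^2/(n^2+64b^2)$.
\end{proof}

\subsection{Subspaces of arbitrary dimension}

For larger $n$ we take $s$ close to $t$, so that $H$ is almost traceless.

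\begin{definition}\label{def:star}
For $1\le n\le m/2$, let $s_*$ be the smallest $s\ge\max(0,t-\frac1{2nb})$ for which $N(s)$ is an integer. Put $\theta_*=\theta(s_*)$ and $N_*=N(s_*)$.
\end{definition}

Since $N(0)$ is an integer and $N'\ge2nb$, we have $0\le t-s_*\le\min(t,\frac1{2nb})$. Therefore
\begin{equation}\label{eq:sstar}
(t-s_*)^2\le\frac1{2mb}.
\end{equation}

The blocks of $P-tI$ are, up to a common factor, values of the linear map
\[
\Phi_P(T)=\frac a{\sqrt{n(1-t)}}\Tr_A\big[(P-tI)(T\otimes I)\big].
\]
When $a\le nb$ we also use $\widetilde G=(W^{-1/2}\otimes I)G=\sum_je_j\otimes F_j$ and the map
\[
\Psi(T)=\sqrt n\Big(\Tr_A\big[\widetilde G\widetilde G^*(T\otimes I)\big]-\frac{\Tr T}bI_b\Big).
\]
The next lemma measures how close these maps are to isometries on matrices of small rank. We say that $T$ is supported on a subspace if $T=\Pi T\Pi$, where $\Pi$ is the projection onto that subspace. Put
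\[
\Delta(p)=\frac{\sqrt{p(n+b+p)}}{b\sqrt n}.
\]

\begin{lemma}\label{lem:rip}
Assume that $n\le m/2$ and $a\le nb$. Let $\mathcal V\subset\mathcal H_A$ be a subspace, and let $p\ge\max(1,\dim\mathcal V)$. With probability at least $1-e^{-p}$, every $T$ of rank at most $4$ supported on $\mathcal V$ satisfies
\[
\big|\|\Phi_{P_0}(T)\|_2^2-\|T\|_2^2\big|\le C\big(\Delta(p)+\Delta(p)^2\big)\|T\|_2^2.
\]
The same statement holds for $\Psi$ conditionally on $W$, and then $\mathcal V$ may depend on $W$.
\end{lemma}

\begin{proof}
Haar measure on $\unitary(D)$ satisfies a logarithmic Sobolev inequality with constant $C/D$ \cite{MeMe}. By \cite{AS}, every Lipschitz function $f$ on $\unitary(D)$ then satisfies
\begin{equation}\label{eq:moments}
\|f-\ex f\|_{L^q}\le C\sqrt{q/D}\;\big\||\nabla f|\big\|_{L^q},\qquad q\ge2.
\end{equation}

First fix a Hermitian matrix $T=\sum_l\tau_lu_lu_l^*$, with at most four orthonormal vectors $u_l$ and with $\|T\|_2=1$. Consider
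\[
f=\Big\|\sum_l\tau_l\Big(Y_lY_l^*-\frac nDI_b\Big)\Big\|_2.
\]
With $D=m$ and $Y_l=V_0[u_l]$, we have $\|\Phi_{P_0}(T)\|_2=af/\sqrt{n(1-t)}$. With $D=nb$ and $Y_l=\widetilde G[u_l]$, we have $\|\Psi(T)\|_2=\sqrt nf$. In both cases the $Y_l$ are jointly distributed as $b\times n$ arrays of distinct entries of a Haar unitary of size $D$. They are submatrices in the first case and reshaped rows in the second.

For unit vectors $\xi,\xi'$, the function $\xi^*Y_l\xi'$ is centred and $1$-Lipschitz. So \eqref{eq:moments} and the net bound show that $\|Y_l\|$ has $L^q$ norm at most $C\sqrt{(n+b+q)/D}$. Since $|\nabla f|\le C\max_l\|Y_l\|$, a second use of \eqref{eq:moments} gives
\[
\|f-\ex f\|_{L^q}\le C\sqrt{q(n+b+q)}/D.
\]
The case $q=2$ allows us to replace $\ex f$ here by $(\ex f^2)^{1/2}$.

For Hermitian $X,S$ with $\Tr X=0$ and a Haar unitary $U$ of size $D$,
\[
\ex(\Tr UXU^*S)^2=\frac{\Tr X^2}{D^2-1}\Big(\Tr S^2-\frac{(\Tr S)^2}D\Big).
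\]
Summing over an orthonormal basis of Hermitian $b\times b$ matrices, we find
\[
\ex\|\Phi_{P_0}(T)\|_2^2=\frac{m^2-a(\Tr T)^2}{m^2-1},\qquad
\ex\big[\|\Psi(T)\|_2^2\,\big|\,W\big]=\frac{n^2(b^2-1)}{n^2b^2-1}\Big(1-\frac{(\Tr T)^2}{nb}\Big).
\]
Both are $1+O(1/b)$, and $1/b\le\Delta(q)$. By Markov's inequality, in either case the norm of the image of $T$ is $1+O(\Delta(q))$ with probability at least $1-e^{-q}$.

Now let $\Phi$ stand for either map, and put $Q(T,T')=\Tr\Phi(T)\Phi(T')-\Tr TT'$. For unit vectors $u_1,\dots,u_4$, polarization writes $Q(u_1u_2^*,u_3u_4^*)$ as a bounded linear combination of values $Q(T,T)$, with $T$ as above. Apply the net bound on $\mathcal V$ with $q=Cp$. This gives $|Q(u_1u_2^*,u_3u_4^*)|\le C(\Delta(p)+\Delta(p)^2)$ for all unit vectors in $\mathcal V$, with the required probability. The lemma follows by expanding $Q(T^*,T)$ using the singular value decomposition of $T$.
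\end{proof}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $a,b\ge2$, $1\le n\le ab/2$ and $\rho\sim\Gre(n,a;b)$. With $\theta_*$ and $N_*$ as in Definition \ref{def:star},
\[
\tv\Big(\theta_*\rho+(1-\theta_*)\frac Ia,\ \Ind(a,N_*)\Big)\le C\Big(\frac{a+b}{b^2}\Big)^{1/4}.
\]
\end{theorem}

If $m/2<n<m$, the theorem applies to $(bI-n\rho)/(m-n)$, which has law $\Gre(m-n,a;b)$.

\begin{proof}
Put $\varepsilon=((a+b)/b^2)^{1/4}$, which we may assume to be small. Then $a\le\varepsilon^4b^2$ and $1/b\le\varepsilon^4$. If $2n^2\le a$, then $s_*=0$ and Theorem \ref{thm:small} gives the result. So we assume that $2n^2>a$, which implies
\[
\frac a{nb}\le\frac{\sqrt{2a}}b\le2\varepsilon^2.
\]
In particular $r=a$ and $N_*\ge nb\ge a$, so Section 2 applies with $s=s_*$.

\textit{Step 1: reduction.} For a fixed unit vector $u$, the quantity $\|V_0[u]\|_2=(n\,u^*\rho(P_0)u)^{1/2}$ is a $1$-Lipschitz function of a Haar unitary of size $m$, with second moment $n/a$. By \eqref{eq:moments}, polarization and the net bound, with high probability
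\[
\|a\rho(P_0)-I\|\le C\sqrt{\frac{a+\log b}{nb}}\le C\varepsilon.
\]
If $P$ is near $P_0$, then $a\|\rho(P)-\rho(P_0)\|\le a\sqrt b\,\kappa\le b^{-4}$. So all eigenvalues of $\rho(P)$ and of $\omega(P)$ are $(1+O(\varepsilon))/a$. These two matrices have the same eigenvectors. Similarly,
\[
\|\Phi_P(T)-\Phi_{P_0}(T)\|_2\le Ca\kappa\|T\|_2\le Cb^{-4}\|T\|_2.
\]

We will prove that the following holds with high probability. For every $P$ near $P_0$, and every $T$ with $\|T\|_2=1$ supported on the span of two orthonormal eigenvectors of $\rho(P)$,
\begin{equation}\label{eq:goal}
\|\Phi_{P_0}(T)\|_2=1+O(\varepsilon).
\end{equation}
This is enough. Indeed, \eqref{eq:sstar} gives
\[
v=n(1-t)+m(t-s_*)^2=n(1-t)\big(1+O(1/b)\big),\qquad\frac{a^2}n\|(t-s_*)I_b\|_2^2\le\frac a{2nb}\le\varepsilon^2.
\]
Together with \eqref{eq:goal}, these estimates show that $\|Z_{ij}-\Phi_{P_0}(u_ju_i^*)\|_2\le C\varepsilon$. By \eqref{eq:goal} and polarization, $\|Z_{ij}\|_2^2=1+O(\varepsilon)$ for all $i,j$, and $\Tr Z_{ii}Z_{jj}=O(\varepsilon)$ for $i\ne j$. Hence $\mathcal D(P)\le C\varepsilon$, and Proposition \ref{prop:criterion} gives the theorem.

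\textit{Step 2: large $n$.} Put $\beta=a/(b\sqrt n)$. For $1\le p\le C(a+\log b)$ we have
\begin{equation}\label{eq:Delta}
\Delta(p)\le\frac{\sqrt p}b+\sqrt{\frac p{nb}}+\frac p{b\sqrt n}\le C\varepsilon+\frac p{b\sqrt n}.
\end{equation}
If $\beta\le\varepsilon$, then \eqref{eq:goal} follows from Lemma \ref{lem:rip} with $\mathcal V=\mathcal H_A$ and $p=a+12\log b$.

From now on assume that $\beta>\varepsilon$. Then $n\le\varepsilon^2a$ and $a\ge\varepsilon b\ge b^{3/4}$. Since also $2n^2>a$, we have $J\le Cn$. Moreover $t\le1/b$, so Lemma \ref{lem:local} applies.

\textit{Step 3: passing to $\Psi$.} With high probability,
\[
\Big\|\frac W{nb}-I\Big\|\le C\sqrt{\frac a{nb}},\qquad\|\Lambda^{-1}-I\|\le C\sqrt{\frac nm},\qquad\sup_{\|u\|=1}\|G[u]\|\le C\sqrt{a+b},
\]
where the last estimate comes from the net bound. For unit vectors $u,u'$ it follows that
\[
\frac a{m\sqrt n}\big\|G[u](\Lambda^{-1}-I)G[u']^*\big\|_2\le\frac C{b\sqrt n}\sqrt{a+b}\,\sqrt{\frac nm}\,\sqrt{nb}\le C\varepsilon^2.
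\]
So for $T$ as in \eqref{eq:goal}, we may replace $P_0=G\Lambda^{-1}G^*/m$ by $GG^*/m$ in $\Phi_{P_0}(T)$, at a cost of $O(\varepsilon^2)$. Put $T'=W^{1/2}TW^{1/2}/(nb)$. Then $\|T'-T\|_2\le C\sqrt{a/(nb)}\le C\varepsilon$, and
\[
\frac a{\sqrt n}\Tr_A\Big[\Big(\frac{GG^*}m-tI\Big)(T\otimes I)\Big]=\Psi(T')+\frac{\sqrt n}b\Tr(T'-T)\,I_b.
\]
Since $T'-T$ has rank at most $4$, the last term has Hilbert--Schmidt norm at most $C\sqrt a/b\le C\varepsilon^2$. It remains to show that $\|\Psi(T')\|_2=1+O(\varepsilon)$.

\textit{Step 4: localization.} Let $K=\varepsilon b/\sqrt n$. Then $K\ge b/\sqrt a\ge\varepsilon^{-2}$ and $KJ\le C\varepsilon b\sqrt n\le Ca$.

We apply Lemma \ref{lem:rip} for $\Psi$ in two ways. First, we apply it with $p=CKJ$ to the span of the $e_j$ over each union of two windows that has $O(KJ)$ elements. There are at most $e^{4J}$ such subspaces, and $\Delta(p)\le C\varepsilon$ by \eqref{eq:Delta}. Second, we apply it to $\mathcal H_A$ with $p=a$. We conclude that, with high probability, all $S$ of rank at most $4$ satisfy
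\[
\|\Psi(S)\|_2\le C(1+\beta)\|S\|_2,
\]
and those supported on one of the window subspaces satisfy $\|\Psi(S)\|_2=(1+O(\varepsilon))\|S\|_2$.

Let $u,u'$ be the eigenvectors supporting $T$, and let $y,y'$ be as in Lemma \ref{lem:local}(c). Let $\Pi$ project onto the span of those $e_j$ for which $\gamma_j$ is within $K\eta$ of $y$ or $y'$. By Lemma \ref{lem:local}(b), this is one of the window subspaces.

The coordinates of $W^{1/2}u/\|W^{1/2}u\|$ in the basis $(e_j)$ have moduli $|c_j|$. So Lemma \ref{lem:local}(c) gives $\|(I-\Pi)W^{1/2}u\|\le C\sqrt{nb}/K$, and likewise for $u'$. Therefore $T'-\Pi T'\Pi$ has Hilbert--Schmidt norm at most $C/K$, and it has rank at most $4$. Hence
\[
\big|\|\Psi(T')\|_2-1\big|\le C\varepsilon+C\,\frac{1+\beta}K\le C\Big(\varepsilon+\varepsilon^2+\frac a{\varepsilon b^2}\Big)\le C\varepsilon.
\]
This proves \eqref{eq:goal}.
\end{proof}

The bound in Theorem \ref{thm:all} tends to zero exactly when $a=o(b^2)$. For subspaces of half the total dimension, no other choice of parameters extends this range.

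\begin{theorem}\label{thm:sharp}
Let $a\to\infty$ with $\liminf a/b^2>0$, and let $\rho\sim\Gre(\lfloor ab/2\rfloor,a;b)$. Then for all sequences of real numbers $\theta$ and positive integers $N$,
\[
\liminf\tv\Big(\theta\rho+(1-\theta)\frac Ia,\ \Ind(a,N)\Big)>0.
\]
\end{theorem}

\begin{proof}
For a non-scalar Hermitian matrix $Y$, let $k_j(Y)$ be the free cumulants of its empirical spectral measure. Define
\[
\mathcal S(Y)=\frac{k_3^2}{k_2^3},\qquad\mathcal T(Y)=\frac{k_2k_4-k_3^2}{k_2^3}.
\]
These are smooth functions of the first four moments of that measure. They do not change when $Y$ is multiplied by a nonzero real number or shifted by a scalar. For the matrix $P-tI$ we have $k_1=0$, $k_2=t(1-t)$, $k_3=k_2(1-2t)$ and $k_4=k_2(1-5k_2)$. Thus $\mathcal T(P-tI)=-1$.

Let $X=\Tr_B(P-tI)$. We need its moments with an error that is uniform in $b$. For fixed $b$, the leading term is the free convolution power found in \cite{CN}. Let $\pi=(1\,2\cdots k)$, let $\#\sigma$ be the number of cycles of $\sigma$, and put $|\sigma|=k-\#\sigma$. Let $h_\tau$ be the product of $\frac1m\Tr(P-tI)^l$ over the cycle lengths $l$ of $\tau$. Weingarten calculus \cite{CS,MM} gives
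\[
\ex\Tr X^k=\sum_{\sigma,\tau\in\mathfrak S_k}\Wg(\sigma^{-1}\tau,m)\,a^{\#(\pi^{-1}\sigma)}b^{\#\sigma}m^{\#\tau}h_\tau,
\]
where $\Wg(\sigma,m)=m^{-k-|\sigma|}(\operatorname{Mob}(\sigma)+O_k(m^{-2}))$ and $\operatorname{Mob}$ is the non-crossing M\"obius function. So the term $(\sigma,\tau)$ contributes to $\frac1a\ex\Tr X^k$ the amount
\[
a^{k-1-|\pi^{-1}\sigma|-|\sigma^{-1}\tau|-|\tau|}\;b^{k-|\sigma|-|\sigma^{-1}\tau|-|\tau|}\;h_\tau\big(\operatorname{Mob}(\sigma^{-1}\tau)+O_k(m^{-2})\big).
\]
If $h_\tau\ne0$, then $\tau$ has no fixed point, and the exponent of $b$ is at most $k-2|\tau|\le0$. The exponent of $a$ is even and nonpositive. It vanishes exactly when $\tau\le\sigma$ are non-crossing, and then the exponent of $b$ is $k-2|\sigma|$. By M\"obius inversion, $\frac1a\ex\Tr X^k$ is within $O_k(a^{-2})$ of the $k$th moment determined by the free cumulants $b^{2-j}k_j(P-tI)$. Also, \eqref{eq:poincare} gives
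\[
\Var\Tr X^k\le\frac{k^2}{2a}\ex\Tr X^{2k-2}=O_k(1).
\]
Since $t\to\frac12$, Taylor expansion shows that $\mathcal S(X)\to0$ in probability and that
\[
a\mathcal T(X)=-\frac a{b^2}+\xi+o_{\mathbb P}(1),
\]
where $\xi$ is centred and bounded in $L^2$.

Suppose that the distance in the statement tends to zero along a subsequence. Then eventually $\theta\ne0$. We can couple $X$ with an $a\times a$ Wishart matrix $W_N$ of parameter $N$ so that, with probability tending to one, the two matrices have the same values of $\mathcal S$ and $\mathcal T$.

Suppose first that $N\le a/4$. Rescale the spectral measure of $W_N$ to have mean $1$, and let $z$ be its variance. It has mass at least $3/4$ at zero, so $z\ge3$. By the Cauchy--Schwarz inequality its third moment is at least $(1+z)^2$, so $k_3\ge z^2-z$. Thus $\mathcal S(W_N)\ge(z-1)^2/z\ge4/3$. As $\mathcal S(X)\to0$, we must eventually have $N>a/4$.

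Put $Y=(W_N-NI)/\sqrt{aN}$. By the genus expansion (see \cite[Eq.~(11)]{PPZ}), $\frac1a\ex\Tr Y^k$ is within $O_k(a^{-2})$ of the $k$th moment determined by the free cumulants $k_1=0$ and $k_j=(a/N)^{(j-2)/2}$ for $j\ge2$. For these cumulants $\mathcal T=0$. The Gaussian Poincar\'e inequality gives
\[
\Var\Tr Y^k\le\frac{Ck^2}{aN}\ex\Tr(Y^{2k-2}W_N)=O_k(1).
\]
Hence $a\mathcal T(W_N)=\xi'+o_{\mathbb P}(1)$, where $\xi'$ is centred and bounded in $L^2$. Under the coupling, $\xi-\xi'-a/b^2\to0$ in probability. This is impossible, because $\xi-\xi'$ is centred and uniformly integrable while $\liminf a/b^2>0$.
\end{proof}

\begin{remark}
We do not claim that the exponent $1/4$ in Theorem \ref{thm:all} is optimal. Our theorems give no approximation when $\min(n,m-n)/b$ and $a/b^2$ are both bounded away from zero.
\end{remark}

\subsection{Local statistics}

Whenever the upper bound in Theorem \ref{thm:small} or Theorem \ref{thm:all} tends to zero, every limit in distribution for the induced ensemble carries over. For fixed $n$ and $a/b\to c$, this recovers the Marchenko--Pastur law of \cite{G}. We close with three consequences at the scale of individual eigenvalues.

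\begin{corollary}
Let $\rho\sim\Gre(n,a;b)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_a$, and let $a\to\infty$. Assume one of the following:
\begin{itemize}
\item $n=o(b)$, in which case we set $(\theta,N)=(1,nb)$;
\item $a=o(b^2)$ and $1\le n\le ab/2$, in which case we set $(\theta,N)=(\theta_*,N_*)$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item[(a)] The random variable
\[
\frac{(aN)^{1/6}}{(\sqrt a+\sqrt N)^{4/3}}\Big(aN\theta\lambda_1+N(1-\theta)-(\sqrt a+\sqrt N)^2\Big)
\]
converges in distribution to the GUE Tracy--Widom law.
\item[(b)] Consider the vector of all gap ratios $(\lambda_{i+1}-\lambda_{i+2})/(\lambda_i-\lambda_{i+1})$, for $1\le i\le\min(a,N)-2$. Its law is within $o(1)$ in total variation of the law of the same vector for an $a\times a$ complex Wishart matrix with parameter $N$.
\item[(c)] If $n=o(b)$ and $a=nb$, then $a^3\lambda_a$ converges in distribution to the exponential law with mean $1$.
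\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:small} and \ref{thm:all}, we may replace $\theta\rho+(1-\theta)I/a$ by $W_N/\Tr W_N$. Note that $N\ge b\to\infty$.

By \cite[Theorem 1.4]{RRV}, the largest eigenvalue of $W_N$, with the centring and scaling in (a), converges to the Tracy--Widom law whenever $a,N\to\infty$, with no condition on their ratio. Since $\Tr W_N=aN(1+O_{\mathbb P}((aN)^{-1/2}))$, normalizing the trace changes the scaled variable by $O_{\mathbb P}((a^{-1/2}+N^{-1/2})^{2/3})$. This proves (a).

Part (b) holds because gap ratios are unchanged by increasing affine maps.

For (c), recall that $\Ind(a,a)$ is the uniform measure on the convex body of density matrices, which has dimension $a^2-1$ \cite{ZS}. For $0\le x\le1/a$, the states with smallest eigenvalue at least $x$ form a homothetic copy of this body with ratio $1-ax$. They therefore have measure $(1-ax)^{a^2-1}$. For $x=y/a^3$, this tends to $e^{-y}$.
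\end{proof}

\section*{Appendix: Counting singular values}

We prove Lemma \ref{lem:local}(b). The $\gamma_j$ are the singular values of an $r\times R$ complex Gaussian matrix. They form a determinantal process on $(0,\infty)$ with kernel $\mathcal K(x,y)=\sum_{k<r}\phi_k(x)\phi_k(y)$. Here $\alpha=R-r$, and
\[
\phi_k(x)=\Big(\frac{2\,k!}{(k+\alpha)!}\Big)^{1/2}x^{\alpha+1/2}e^{-x^2/2}L_k^{(\alpha)}(x^2)
\]
are the Laguerre functions. For $0<q<1$, the Hille--Hardy formula \cite[Theorem 5.1]{Sz} gives
\[
\sum_{k\ge0}q^k\phi_k(x)^2=\frac{2x}{1-q}\,e^{-z}\,q^{-\alpha/2}I_\alpha\Big(\frac{2x^2\sqrt q}{1-q}\Big),\qquad z=x^2\,\frac{1+q}{1-q},
\]
where $I_\alpha$ is the modified Bessel function.

By the generating function of the Bessel functions, the factor $q^{-\alpha/2}I_\alpha(\cdot)$ is the $\alpha$th Fourier coefficient of
\[
\varphi\mapsto\exp\Big(\frac{x^2}{1-q}\big(e^{i\varphi}+qe^{-i\varphi}\big)\Big).
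\]
This function has modulus $e^{z\cos\varphi}$, so the coefficient is at most $Ce^z/\sqrt z$. Hence the sum is at most $C/\sqrt{1-q}$. Taking $q=1-1/r$, we obtain $\mathcal K(x,x)\le C\sqrt r$, uniformly in $x$ and $R$.

Partition $(0,\infty)$ into intervals of length $\eta=J/\sqrt r$, and let $\mu_l$ be the expected number of points in the $l$th interval. Then $\mu_l\le CJ$ and $\sum_l\mu_l=r\le e^J$. By Hadamard's inequality for the correlation determinants, the $l$th interval contains at least $k$ points with probability at most $\mu_l^k/k!$. The sum of these probabilities is at most $e^J(CJ)^{k-1}/k!$. For $k=\lceil C'J\rceil$ with $C'$ a large absolute constant, this is at most $e^{-12J}\le b^{-12}$. Every interval of length $\eta$ meets at most two intervals of the partition, which proves the claim.

\begin{thebibliography}{99}

\bibitem{AS} S. Aida and D. Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, \textit{Math. Res. Lett.} 1 (1994).

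\bibitem{CDKW} M. Christandl, B. Doran, S. Kousidis and M. Walter, Eigenvalue distributions of reduced density matrices, \textit{Comm. Math. Phys.} 332 (2014).

\bibitem{CM} B. Collins and C. McSwiggen, Projections of orbital measures and quantum marginal problems, arXiv:2112.13908.

\bibitem{CN} B. Collins and I. Nechita, Gaussianization and eigenvalue statistics for random quantum channels (III), arXiv:0910.1768.

\bibitem{CS} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, \textit{Comm. Math. Phys.} 264 (2006).

\bibitem{Co} H. O. Cordes, \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen, \textit{Math. Ann.} 131 (1956).

\bibitem{G} A. Gadhave, A. Ghorbanpour, L. Hickey, M. Khalkhali, A. Klingler, N. Pagliaroli and A. Parks, The moments and asymptotic spectral distribution of the Grassmannian ensemble, arXiv:2611.27914.

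\bibitem{HLW} P. Hayden, D. W. Leung and A. Winter, Aspects of generic entanglement, \textit{Comm. Math. Phys.} 265 (2006).

\bibitem{KNPPZ} R. Kukulski, I. Nechita, {\L}. Pawela, Z. Pucha{\l}a and K. \.Zyczkowski, Generating random quantum channels, arXiv:2011.02994.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \textit{Geom. Funct. Anal.} 25 (2015).

\bibitem{LZ} D.-Z. Liu and D.-S. Zhou, Local statistical properties of Schmidt eigenvalues of bipartite entanglement for a random pure state, arXiv:0912.3999.

\bibitem{MM} S. Matsumoto and C. McSwiggen, Moments of random quantum marginals via Weingarten calculus, arXiv:2210.11349.

\bibitem{Me} E. Meckes, On the approximate normality of eigenfunctions of the Laplacian, \textit{Trans. Amer. Math. Soc.} 361 (2009).

\bibitem{MeMe} E. Meckes and M. Meckes, Spectral measures of powers of random matrices, \textit{Electron. Commun. Probab.} 18 (2013).

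\bibitem{Ne} I. Nechita, Asymptotics of random density matrices, \textit{Ann. Henri Poincar\'e} 8 (2007).

\bibitem{PPZ} {\L}. Pawela, Z. Pucha{\l}a and K. \.Zyczkowski, Non-unitality of random quantum channels: semicircle law and finite-size corrections, arXiv:2612.38953.

\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, \textit{J. Amer. Math. Soc.} 24 (2011).

\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \textit{SIAM Rev.} 52 (2010).

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \textit{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Sz} G. Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Ve} R. Vershynin, \textit{High-Dimensional Probability}, Cambridge University Press, 2018.

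\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, \textit{J. Phys. A} 34 (2001).

\end{thebibliography}

\end{document}
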